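\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sft}{\mathrm{SFT}}
\newcommand{\rl}{\mathrm{RL}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Soft}{\mathtt{soft}}

\title{Revisiting One Step of SFT and RL on Shallow Transformers:\\
The Role of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou et al.\ (2026) compare Supervised Fine-Tuning (SFT) with Reinforcement
Learning (RL) in a one-layer transformer trained by a single gradient step. They
state two theorems, one on in-distribution convergence and one on
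out-of-distribution (OOD) generalization. This paper reworks both from the
symmetry of the model. First, we observe that the RL objective is symmetric in
the correct answers and that the SFT objective is a linear term plus a symmetric
one. Each update therefore has a single unknown scalar. Second, we deduce the
in-distribution theorem at full strength, with no Jacobian matrices and no
condition on the number of context tokens. Third, we show that the OOD theorem is
false as printed, whatever the scale of the language-model head. Finally, the
same computation proves a corrected OOD theorem, which gives ranges in which each
printed claim does hold.
\end{abstract}

\section{Introduction}

SFT and RL are the two standard ways to post-train a language model for
reasoning. Experiments have suggested that RL transfers to new tasks while SFT
tends to memorize~\citep{chu}. \citet{hou} argue that much of this gap comes from
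rare solution methods that small SFT datasets miss. They support the argument
with two theorems on a shallow transformer. By the first, one gradient step of
either method gives high in-distribution accuracy. By the second, RL generalizes
to all OOD prompts, while SFT does so for well-covered answers and fails on rare
ones.

However, their argument, the only one we know of, is long for a statement about
one step. It takes ten lemmas, differentiates the network in matrix form once for
each objective, and expands every attention score and output probability before
and after the update. This raises two questions:
\begin{itemize}[leftmargin=2em]
\item[1.] \emph{How much of the gradient must be computed to prove in-distribution
convergence?}
\item[2.] \emph{What does that gradient imply for OOD prompts?}
\end{itemize}

For the first question, one directional derivative and one multinomial moment are
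enough. The RL objective does not distinguish the correct answers, so it raises
all their attention logits equally. The SFT objective distinguishes them only
through a linear term, whose gradient we compute exactly. The remaining logits
are then forced, because softmax gradients sum to zero. This gives a short proof
of the in-distribution theorem (Theorem~\ref{thm:in}).

For the second question, the OOD accuracy is an explicit function of one logit
gap. That function contradicts the printed theorem. At the head scale used in the
proofs of \citet{hou}, with $K$ correct answers per question, \emph{every} weight
matrix has OOD error at least $(1-o(1))/K$, whereas $O(K^{-3})$ is claimed.
Rescaling the head repairs this claim but violates another. We therefore do not
prove the OOD theorem as printed. We refute it and prove a corrected version
(Theorem~\ref{thm:ood} and Corollary~\ref{cor:status}).

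In summary, both analyses reduce to two elementary lemmas and a few lines for each
objective. The only result we quote is the Chernoff bound.

\section{Preliminaries}\label{sec:prelim}

\textbf{SFT and RL} differ in what they ask of the output distribution. SFT
maximizes the expected log-probability of a demonstrated answer. RL with a
verifiable reward maximizes the probability of giving any correct answer. As in
\citet{hou}, we use exact population gradients and no regularization.
Appendix~\ref{app:related} discusses related works.

\textbf{Asymptotics} are taken as $K\to\infty$, and all claims are for
sufficiently large $K$. We write $x\sim y$ for $x/y\to1$ and $x\gg y$ for
$y/x\to0$. Estimates are uniform over questions, answers and the prompts under
discussion.

\textbf{The Chernoff bound} \citep[Corollary~4.6]{mu} states that a binomial
variable $X$ with mean $\mu$ satisfies
$\mathbb P(|X-\mu|\ge\delta\mu)\le2\exp(-\delta^2\mu/3)$ for $0<\delta<1$.

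\section{A Second Look at Shallow Transformers}

The setting is that of \citet[Section~4]{hou}. We write $\kappa$ for their
constant $c_{\mathrm{lm}}$.

\textbf{Data model.} There are $L$ questions. Question $l$ has a query $u_l$ and
informative tokens $i_{l,1},\dots,i_{l,K}$, and all questions share the context
tokens $c_1,\dots,c_J$. These are orthonormal row vectors in $\mathbb R^d$. A
prompt for question $l$ is a matrix $P$ with $N$ independent rows, each equal to
$i_{l,k}$ with probability $1/(2K)$ and to $c_j$ with probability $1/(2J)$. The
correct answers to question $l$ are $a_{l,1},\dots,a_{l,K}$, and there is one
additional wrong answer $\tilde a$. The $LK+1$ answers are one-hot row vectors.
Throughout, $L=o(K)$ and $N\ge K^3$, while $J\ge1$ is arbitrary.

\begin{assumption}[Head Answer in the SFT Data]\label{ass:head}
Given question $l$, the demonstrated answer is $a_{l,k}$ with probability
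$p_{l,k}$, independently of the prompt. The head probabilities satisfy
$p_*:=\min_l p_{l,1}=\Theta(1)$.
\end{assumption}

\citet{hou} also require $p_{l,k}=o(1)$ for $k\ge2$. Our proofs do not need this,
and our counterexamples satisfy it.

\textbf{Model architecture.} Fix a constant $\kappa>0$ and put
$\lambda=\kappa\log K$. With $\Soft$ denoting softmax, the output distribution is
$F=\Soft\big(\Soft(u_lWP^\top)PW_{\mathrm{lm}}\big)$. Only
$W\in\mathbb R^{d\times d}$ is trained, and the head is
\[
W_{\mathrm{lm}}=\lambda\Big(\sum_{l,k}i_{l,k}^\top
\Big(a_{l,k}-\sum_{l'\ne l}\sum_{k'}a_{l',k'}-\tilde a\Big)
+\sum_jc_j^\top\tilde a\Big).
\]
Let $F_{l,k}$ be the probability of $a_{l,k}$. We will also need
\[
m=1+(L-1)K^{1-\kappa/2}\in[1,K^2],
\]
the total softmax weight of the wrong answers when half of the attention is on
informative tokens. For $\kappa=2$ it equals $L$.

\textbf{Training recipes.} Let $\E_l$ average over the prompts of question $l$.
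Starting from $W=0$, SFT and RL take one step of gradient ascent on
\[
\frac1L\sum_l\E_l\sum_kp_{l,k}\log F_{l,k}
\qquad\text{and}\qquad
\frac1L\sum_l\E_l\sum_kF_{l,k},
\]
respectively. For any constant $C\ge10/\kappa$, the learning rates are
\begin{equation}\label{eq:rates}
\eta_\sft=\frac{CLK}{p_*},\qquad \eta_\rl\ge\frac{CL(K+m)^2}{m}.
\end{equation}
The threshold for $\eta_\rl$ is at most $CL(K+1)^2$, so it is polynomial in $K$.
For $\kappa=2$ it is $\Theta(K^2)$. Both rates thus have the orders used by
\citet{hou}.

\begin{theorem}[In-Distribution Convergence]\label{thm:in}
Let $\epsilon=\log(K)/K$. Suppose that $\kappa\ge2$ or, more generally, that
$(L-1)K^{-\kappa}\le\epsilon/2$. For each question $l$, the following hold with
probability at least $1-2K\exp(-N/(6K^2))\ge1-\exp(-\Omega(K))$ over the prompt.
\begin{itemize}[leftmargin=1.5em]
\item After the SFT step, $1-\sum_kF_{l,k}\le\epsilon$.
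\item After the RL step, $1-\sum_kF_{l,k}\le\epsilon$ and
$|F_{l,k}-1/K|\le\epsilon/K$ for all $k\in[K]$.
\end{itemize}
\end{theorem}

This is Theorem~4.2 of \citet{hou}. They introduce the model for any $\kappa>0$,
but their proof takes $\kappa=2$ and $N\gg(K+J)^3$, a case contained in
Theorem~\ref{thm:in}. For $\kappa<2$ our condition on $L$ is necessary up to the
factor $2$ (Appendix~\ref{app:necessary}). The proof rests on the following
observation.

\begin{quote}
\textbf{Observation:} The normalizer of the output softmax is symmetric in the
$K$ informative tokens, and so is the RL reward. At $W=0$, the expected gradient
of a symmetric function is determined by its derivative in the direction that
raises all $K$ attention logits together.
\end{quote}

We turn to generalization. Fix $\alpha\in(0,1)$ with $\alpha N$ an integer. The
OOD prompt $P_{l,k}$ consists of $\alpha N$ copies of $i_{l,k}$ and
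$(1-\alpha)N$ context tokens, and only $a_{l,k}$ counts as correct. Given mixture
weights $\rho_{l,k}\ge0$ with $\sum_k\rho_{l,k}=1$, define
\[
\Eval(W)=\frac1L\sum_{l,k}\rho_{l,k}\,F_{l,k}(P_{l,k};W).
\]
Write $\Eval_\sft$ and $\Eval_\rl$ for its values at the trained weights. Call an
answer \emph{covered} if $p_{l,k}\ge1/\log K$ and \emph{rare} if $p_{l,k}\le1/K$.
Theorem~4.3 of \citet{hou} takes $\alpha=1/2$ and makes three claims:
\begin{itemize}[leftmargin=3.5em]
\item[(H1)] $1-\Eval_\rl=O(K^{-3})$ for every mixture;
\item[(H2)] $1-\Eval_\sft=O(K^{-3})$ for mixtures of covered answers;
\item[(H3)] $\Eval_\sft\le1/2$ for mixtures of rare answers.
\end{itemize}
What holds in this model is the following.

\begin{theorem}[OOD Generalization, Corrected]\label{thm:ood}
Every $W$ satisfies $1-\Eval(W)\ge(K-1)/(K^\kappa+K-1)$. If $\kappa>1$, this lower
bound is $\sim K^{1-\kappa}$, and the trained models behave as follows.
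\begin{itemize}[leftmargin=2em]
\item[(a)] (RL is optimal.) Every mixture has $1-\Eval_\rl\sim K^{1-\kappa}$.
\item[(b)] (SFT is nearly optimal on covered answers.) Let $\delta>0$, and let $C$
be large enough in terms of $\delta,\kappa,\alpha$. Mixtures of covered answers
have $1-\Eval_\sft=O(K^{1-\kappa+\delta})$.
\item[(c)] (With many context tokens, SFT does not help rare answers.) If
$\min(J,K)\gg m\log^2K$, mixtures of rare answers have $\Eval_\sft\sim\Eval(0)$.
\item[(d)] (With few context tokens, SFT is optimal.) If $J=O(\min(m,K))$, every
mixture has $1-\Eval_\sft\sim K^{1-\kappa}$.
\end{itemize}
\end{theorem}

Parts (a)--(c) confirm the qualitative picture of \citet{hou} when $J$ is large.
Part (d) shows that some condition on $J$ is needed. With few context tokens, SFT
suppresses each of them so strongly that it also recovers answers it never saw.
In the next statement, a claim \emph{holds} if it is true throughout the stated
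regime for a large enough constant $C$.

\begin{corollary}[Status of the Printed Claims]\label{cor:status}
For $\alpha=1/2$, no value of $\kappa$ makes (H1)--(H3) all hold:
\begin{itemize}[leftmargin=1.5em]
\item (H1) holds if and only if $\kappa\ge4$, and (H2) holds if and only if
$\kappa>4$.
\item (H3) fails for every $\kappa\ge2$, whatever $J$ and $L$ are. If
$\min(J,K)\gg m\log^2K$, it holds for $1<\kappa<2$, and it holds up to an additive
$o(1)$ for $\kappa=2$.
\end{itemize}
If instead $\alpha<1/3$, $\kappa>4$ and $J\gg\log^2K$, then (H1)--(H3) all hold.
\end{corollary}

\section{Conclusion}

Symmetry leaves one scalar to estimate in each of the SFT and RL updates. This
yields a short proof of the in-distribution theorem of \citet{hou}. It also shows
that their OOD theorem needs correction, and supplies the correction. Our argument
is limited to the first population step from $W=0$, since the SFT step itself
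breaks the symmetry among the informative tokens.

\begin{thebibliography}{10}
\bibitem[Chu et~al.(2025)]{chu}
T.~Chu, Y.~Zhai, J.~Yang, S.~Tong, S.~Xie, D.~Schuurmans, Q.~V. Le, S.~Levine,
and Y.~Ma. SFT memorizes, RL generalizes: A comparative study of foundation model
post-training. arXiv:2501.17161, 2025.

\bibitem[Hou et~al.(2026)]{hou}
Y.~Hou, F.~Zhang, Y.~Cheng, J.~Pan, X.~Li, and Z.~Yang. Rethinking ``RL
generalizes, SFT memorizes'': The role of SFT data. arXiv:2611.14912, 2026.

\bibitem[Mitzenmacher and Upfal(2005)]{mu}
M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge
University Press, 2005.

\bibitem[Huang et~al.(2023)]{huang}
Y.~Huang, Y.~Cheng, and Y.~Liang. In-context convergence of transformers.
arXiv:2310.05249, 2023.

\bibitem[Bietti et~al.(2023)]{bietti}
A.~Bietti, V.~Cabannes, D.~Bouchacourt, H.~J\'egou, and L.~Bottou. Birth of a
transformer: A memory viewpoint. arXiv:2306.00802, 2023.

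\bibitem[Vashisht and Ramaswamy(2026)]{vashisht}
R.~Vashisht and H.~G. Ramaswamy. Faster query-key learning sharpens attention in
self-attention models. arXiv:2608.06776, 2026.

\bibitem[Kunin et~al.(2021)]{kunin}
D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K. Yamins, and H.~Tanaka. Neural
mechanics: Symmetry and broken conservation laws in deep learning dynamics.
\emph{ICLR}, 2021.

\bibitem[Liang et~al.(2026)]{liang}
H.~Liang, Y.~Jin, K.~Balasubramanian, and L.~Lai. Learning style, forgetting
semantics: A case study of SFT and RFT on classification tasks.
arXiv:2610.02437, 2026.

\bibitem[Cheng et~al.(2026)]{cheng}
Z.~Cheng, Y.~Huang, H.~Zhu, and S.~Sojoudi. How RL reshapes LLM reasoning:
Transferability, coverage, and scaling laws. arXiv:2610.04158, 2026.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\textbf{Training dynamics of softmax attention} are commonly studied through the
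logits between orthonormal tokens. \citet{huang} track these logits on an event
where the token counts concentrate. \citet{hou} follow that method, and we keep
both the coordinates and the use of such an event. \citet{bietti} compute
key-query gradients at zero initialization and read them as associative memories.
\citet{vashisht} reduce a symmetric model with informative and background tokens
to two scalar equations, one of which governs the total informative attention.
That shift invariance makes softmax gradients sum to zero is standard; see
\citet{kunin}. We claim none of these devices as new.

\textbf{Theoretical comparisons of SFT and RL} often turn on how the two methods
treat equally correct answers. The closest in idea is \citet{liang}. For a
linear-softmax policy, they show that exact policy gradients preserve symmetry
among correct answers, while SFT breaks it in proportion to the teacher's
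deviation from uniformity. Lemmas~\ref{lem:sft} and~\ref{lem:rl} are analogues for
attention logits under a frozen head. \citet{cheng} draw a related contrast in a
model of strategy selection. The model studied here, Theorem~\ref{thm:in}, and the
remark that its RL objective is symmetric are due to \citet{hou}. Our contribution
is to let symmetry replace the gradient calculation for both objectives, and to
correct the OOD theorem.

\section{Notations and Outline of Proofs}\label{app:common}

\textbf{Notations.} Fix a question $l$ and drop it from the subscripts. Let
$B_k=u_lWi_{l,k}^\top$, and let $n_k$ count the copies of $i_{l,k}$ in the prompt.
The attention on $i_{l,k}$ and the total informative attention are
\[
S_k=\frac{n_ke^{B_k}}{\sum_{\text{rows }x\text{ of }P}\exp(u_lWx^\top)},
\qquad s=\sum_kS_k .
\]
The head gives logit $\lambda S_k$ to $a_{l,k}$, logit $\lambda(1-2s)$ to
$\tilde a$, and logit $-\lambda s$ to each of the other $(L-1)K$ answers. Hence
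\begin{equation}\label{eq:F}
F_k=\frac{e^{\lambda S_k}}{R+M},\qquad
R=\sum_ke^{\lambda S_k}\ge K,\qquad
M=M(s)=e^{\lambda(1-2s)}+(L-1)Ke^{-\lambda s}.
\end{equation}
The probability of a correct answer is $\Phi=R/(R+M)$, and $M(1/2)=m$. Put
$\partial_k=\partial/\partial B_k$ and $D=\sum_k\partial_k$. Write $\E_0$ for the
average over prompts at $W=0$, where $S_k=n_k/N$. A prompt is \emph{balanced} if
$|2Kn_k/N-1|\le K^{-1/2}$ for all $k$. By the Chernoff bound and a union bound,
\begin{equation}\label{eq:prob}
\mathbb P(\text{not balanced})\le2K\exp(-N/(6K^2))\le2Ke^{-K/6}.
\end{equation}

\textbf{Roadmap.} The two lemmas below serve both objectives.
Appendices~\ref{app:sft} and~\ref{app:rl} compute the two updates and prove the
two parts of Theorem~\ref{thm:in}. Appendix~\ref{app:ood} evaluates the same
updates on OOD prompts.

\begin{lemma}[Symmetry of One Step]\label{lem:sym}
Take one ascent step of size $\eta$ from $W=0$ on $L^{-1}\sum_l\E_lG_l$, where each
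$G_l$ is a smooth function of $(S_1,\dots,S_K)$. After the step,
$B_k=(\eta/L)\,\E_0[\partial_kG_l]$, and all context logits $u_lWc_j^\top$ equal
\[
B_0:=-\frac1J\sum_{k=1}^KB_k .
\]
Moreover, $\E_0[\partial_kH]=\E_0[DH]/K$ for every smooth symmetric function $H$ of
$(S_1,\dots,S_K)$.
\end{lemma}

\begin{proof}
The function $G_l$ depends on $W$ only through the $K+J$ logits $u_lWx^\top$. These
are the coordinates of $W$ along the matrices $u_l^\top x$, which are orthonormal
over all $l$ and $x$. So each logit moves by $\eta/L$ times the expected partial
derivative of $G_l$ in that logit. Adding a constant to all $K+J$ logits changes no
$S_k$, so these derivatives sum to zero. Permuting the context tokens preserves
$G_l$, the law of the prompt and the point $W=0$, so the context logits move
equally. Permuting the informative tokens shows in the same way that
$\E_0[\partial_kH]$ does not depend on $k$.
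\end{proof}

We write $\Delta_k=B_k-B_0$ for the \emph{gap} after the step.

\begin{lemma}[Scalar Estimates]\label{lem:est}\leavevmode
\begin{itemize}[leftmargin=2em]
\item[(i)] On every prompt, $0\le DR\le\lambda R$ and $0\le-DM\le\lambda M$. On
balanced prompts at $W=0$,
\[
R\sim K,\qquad M\sim m,\qquad DR\sim\lambda/4,\qquad -DM\sim\lambda(m+1)/4 .
\]
\item[(ii)] Suppose $(L-1)K^{-\kappa}\le\epsilon/2$. If $\Delta_1\ge2\log K$ after
the step, then $1-\Phi\le2\epsilon/3$ on balanced prompts.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Raising every $B_k$ by $t$ turns $S_k$ into $S_ke^t/(se^t+1-s)$. Thus
$DS_k=(1-s)S_k$ and $Ds=s(1-s)$, so
\[
DR=\lambda(1-s)\sum_kS_ke^{\lambda S_k},\qquad
-DM=\lambda s(1-s)\big(M+e^{\lambda(1-2s)}\big).
\]
This gives the inequalities. On a balanced prompt at $W=0$ we have $S_k\le1/K$ and
$|s-1/2|\le K^{-1/2}$. Hence $e^{\lambda S_k}\sim1$, $e^{\lambda(1-2s)}\sim1$ and
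$e^{-\lambda s}\sim K^{-\kappa/2}$, which gives the four estimates.

(ii) We have $1-s\le(N/n_1)e^{-\Delta_1}\le3/K$. Therefore
$M\sim M(1)\le1+K\epsilon/2$, and $1-\Phi\le M/K\le(1/2+o(1))\epsilon$.
\end{proof}

\section{Proofs of SFT}\label{app:sft}

\begin{lemma}[Gaps after the SFT Step]\label{lem:sft}
Let $\gamma=(1-1/N)\,C\lambda/(2p_*)$. There is a scalar $h\sim Km/(K+m)$ such
that, for all $k$,
\begin{equation}\label{eq:gap}
\Delta_k=\gamma\Big(p_k+\frac{h-1}{2K}+\frac{h+1}{2J}\Big).
\end{equation}
In particular, $\Delta_k\ge\gamma\,(p_k-1/(2K))$.
\end{lemma}

\begin{proof}
By \eqref{eq:F}, the SFT objective on a prompt is $\lambda\sum_rp_rS_r+H$, where
$H=-\log(R+M)$ is symmetric.

For the linear term, $\partial_kS_r=S_k(\mathbf 1_{r=k}-S_r)$. The multinomial
moments are $\E_0[S_k]=1/(2K)$ and
$\E_0[S_kS_r]=(1-1/N)/(4K^2)+\mathbf 1_{r=k}/(2KN)$. They give
\[
\E_0\Big[\partial_k\sum_rp_rS_r\Big]=\frac{1-1/N}{2K}\Big(p_k-\frac1{2K}\Big).
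\]

For the symmetric term, $DH=-(DR+DM)/(R+M)$. By Lemma~\ref{lem:est}(i),
$|DH|\le\lambda$ always, and $DH\sim\lambda m/(4(K+m))$ on balanced prompts. This
value is at least $\lambda/(8K)$, so by \eqref{eq:prob} the other prompts
contribute negligibly to the mean. Thus
\[
h:=\frac{4K\,\E_0[DH]}{(1-1/N)\lambda}\sim\frac{Km}{K+m}.
\]
Lemma~\ref{lem:sym} with $\eta=CLK/p_*$ now gives
$B_k=\gamma\big(p_k+\frac{h-1}{2K}\big)$, and hence $B_0=-\gamma\frac{h+1}{2J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}, SFT part]
Lemma~\ref{lem:sft} gives $\Delta_1\ge(1-o(1))C\lambda/2\ge2\log K$. Apply
Lemma~\ref{lem:est}(ii) and \eqref{eq:prob}.
\end{proof}

\section{Proofs of RL}\label{app:rl}

\begin{lemma}[Gaps after the RL Step]\label{lem:rl}
We have $\Delta_1=\dots=\Delta_K\ge2\log K$.
\end{lemma}

\begin{proof}
The RL objective on a prompt is the symmetric function $\Phi$, and
$D\Phi=(M\cdot DR-R\cdot DM)/(R+M)^2$. By Lemma~\ref{lem:est}(i), this is always
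nonnegative, and on balanced prompts at $W=0$ it is at least
$(1-o(1))\lambda Km/(4(K+m)^2)$. Lemma~\ref{lem:sym}, \eqref{eq:prob} and
\eqref{eq:rates} give
\[
B_k=\frac{\eta_\rl}{LK}\,\E_0[D\Phi]\ge\frac{C\lambda}5\ge2\log K
\]
with the same value for all $k$. In particular, $B_0<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}, RL part]
By \eqref{eq:prob}, it suffices to consider a balanced prompt.
Lemmas~\ref{lem:rl} and~\ref{lem:est}(ii) give $1-\Phi\le2\epsilon/3$. Since the
$B_k$ are equal, $S_k=s\,n_k/\sum_rn_r=s/K+O(K^{-3/2})$. Hence
$F_k/F_r=e^{\lambda(S_k-S_r)}=1+o(\epsilon)$ for all $k,r$. It follows that
$KF_k=\Phi\,(1+o(\epsilon))$, so $|KF_k-1|\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ood} and Corollary~\ref{cor:status}}
\label{app:ood}

On the prompt $P_{l,k}$ we have $S_k=s$ and $S_r=0$ for $r\ne k$. So for any $W$,
\eqref{eq:F} gives $F_k=1/(1+\omega(s))$, where
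\begin{equation}\label{eq:omega}
\omega(s)=K^{-\kappa s}\big(K-1+M(s)\big)
=(K-1)K^{-\kappa s}+K^{\kappa(1-3s)}+(L-1)K^{1-2\kappa s}.
\end{equation}
The three terms decay in $s$ at rates $\lambda$, $3\lambda$ and $2\lambda$. Thus
$\log\omega$ is $3\lambda$-Lipschitz. After either training step,
\begin{equation}\label{eq:s}
s=\frac{\alpha e^{\Delta_k}}{\alpha e^{\Delta_k}+1-\alpha},
\qquad\text{so}\qquad
1-s\le\frac{e^{-\Delta_k}}\alpha
\quad\text{and}\quad|s-\alpha|\le|\Delta_k| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ood}]
It suffices to treat each $P_{l,k}$ uniformly and then average. Since $s\le1$, we
have $\omega(s)\ge(K-1)K^{-\kappa}$, which is the lower bound. Now let $\kappa>1$,
so that $\omega(1)\sim K^{1-\kappa}$.

(a) and (d). In both cases $\Delta_k=\Omega(\log K)$. For (a) this is
Lemma~\ref{lem:rl}. For (d) it follows from \eqref{eq:gap}, because $h/J=\Omega(1)$.
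By \eqref{eq:s}, $\lambda(1-s)\to0$, so $\omega(s)\sim\omega(1)$.

(b) Lemma~\ref{lem:sft} gives $\Delta_k\ge\gamma(1/\log K-1/(2K))\ge C\kappa/3$.
For large $C$, \eqref{eq:s} gives $1-s\le\delta/(3\kappa)$, so
$\omega(s)\le K^\delta\omega(1)$.

(c) Since $\gamma=O(\log K)$ and $h=O(m)$, \eqref{eq:gap} gives
$|\Delta_k|=O(m\log K/\min(J,K))=o(1/\lambda)$. Hence
$\omega(s)\sim\omega(\alpha)$, and $s=\alpha$ is the attention at $W=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:status}]
Let $\alpha=1/2$. For $\kappa<4$, the lower bound of Theorem~\ref{thm:ood} refutes
(H1) and (H2). Part (a) gives (H1) for $\kappa\ge4$, and part (b) gives (H2) for
$\kappa>4$. For $\kappa=4$, take $J=K$, $p_2=1/\log K$ and $p_1=1-p_2$, and test on
$k=2$. Then $m\le2$ and $\Delta_2=O(1)$. So $s\le1-\Omega(1)$ and
$\omega(s)\ge K^{-3+\Omega(1)}$, which refutes (H2).

For (H3), let $\kappa\ge2$, take $p_2=1/K$ and $p_1=1-p_2$, and test on $k=2$. Here
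$h\sim m\le L=o(K)$ and $\gamma\to\infty$, so
$\Delta_2\ge\gamma h/(2K)\ge m/K$. The logistic function in \eqref{eq:s} is
increasing with slope $1/4$ at zero, so $s\ge1/2+m/(5K)$. Using $M(s)\le m$,
\[
\omega(s)\le K^{-2s}(K+m)\le K^{-2m/(5K)}e^{m/K}<1 .
\]
Thus $\Eval_\sft>1/2$. On the other hand, if $\min(J,K)\gg m\log^2K$ and
$\kappa>1$, then $\omega(1/2)\sim K^{1-\kappa/2}$. Part (c) gives
$\Eval_\sft\sim1/(1+K^{1-\kappa/2})$ on rare answers. This tends to $0$ for
$\kappa<2$ and to $1/2$ for $\kappa=2$.

Finally, let $\alpha<1/3$, $\kappa>4$ and $J\gg\log^2K$. Parts (a) and (b) give (H1)
and (H2). Since $m\sim1$, part (c) applies. It gives (H3), because
$\omega(\alpha)\ge K^{\kappa(1-3\alpha)}\to\infty$.
\end{proof}

\section{Discussions}

\subsection{Necessity of the Condition in Theorem~\ref{thm:in}}
\label{app:necessary}

Suppose some $W$ satisfies $|F_k-1/K|\le\epsilon/K$ for all $k$ on some prompt. At
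least one $k$ has $S_k\le1/K$, so $R+M=e^{\lambda S_k}/F_k\sim K$. Also
$M\ge(L-1)K^{1-\kappa}$. Hence
\[
\epsilon\ge1-\Phi\ge(1-o(1))(L-1)K^{-\kappa}.
\]
For $\kappa<2$ this fails when $L=\lfloor K/\log K\rfloor$. So $\kappa\ge2$ is
exactly the range in which the theorem holds for all $L=o(K)$.

\subsection{Comparison with the Printed OOD Argument}

Two steps in Appendix~F of \citet{hou} account for the discrepancy. First, the
softmax denominator used there for (H1) and (H2) omits the other $K-1$ answers to
the same question. Each has logit zero on an OOD prompt, and together they give
the first term of \eqref{eq:omega}. Without that term, $\omega(1)$ at $\kappa=2$
would be $K^{-4}+(L-1)K^{-3}$, which explains the printed exponent.

Second, the argument for (H3) sets $s=1/2$ on rare answers, although SFT has
lowered every context logit by $\gamma(h+1)/(2J)$. In fact, with a constant
learning-rate multiplier, the hypothesis of their Lemma~D.5 forces $J=O(L)$. At
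$\kappa=2$ this is the regime of Theorem~\ref{thm:ood}(d), where the SFT accuracy
on rare answers tends to one. Neither point bears on the experiments of
\citet{hou}.

\end{document}
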